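# What does the naive method estimate? The conditional VaR of buy-and-hold portfolios

Claude

*Autonomous unpublished manuscript*

**Abstract.** The simplest way to estimate the conditional Value-at-Risk (VaR) of a portfolio is to fit a GARCH(1,1) model to its observed returns. For a buy-and-hold portfolio these returns are nonstationary, and this "naive" method has been thought to lie outside asymptotic theory. We derive its limit behaviour. When the assets follow different GARCH models, the method is inconsistent: on a window covering a fraction $c$ of the history of a two-asset portfolio, it finds the right VaR model with limiting probability $(2/\pi)\arcsin\sqrt{1-c}$. When returns are iid and elliptical with unequal variances, so that no asset has any GARCH effect, the method is consistent for the VaR conditional on all past prices. The estimated ARCH coefficient then vanishes at rate $n^{-1/3}$, or faster if returns are small, and its limit law is an explicit function of Brownian local and occupation times. The studentized VaR error is asymptotically normal, which gives a feasible confidence interval.

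## 1 Introduction

Capital requirements for market risk rest on conditional quantiles of portfolio returns. These quantiles are estimated, so their users need to know whether the estimators converge, and how fast. For a single stationary GARCH series, Francq and Zakoïan (2015) established root-$n$ asymptotics for the two-step estimator that combines Quasi-Maximum Likelihood (QML) with a residual quantile.

Portfolios are harder, because their composition moves with prices. Francq and Zakoïan (2020), hereafter FZ, show that a crystallized (buy-and-hold) portfolio becomes concentrated on one asset whose identity keeps changing. They regard the *naive* method, which applies the two-step estimator to the observed portfolio returns, as unsuited to asymptotic inference. They study instead Virtual Historical Simulation (VHS), which recomputes past returns with the current weights. Yet the naive method often does well in their experiments.

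In this paper we ask what the naive method converges to. If every asset is a GARCH process, the method mixes the successive leading assets, and its chance of being right obeys an arcsine law. If returns are iid, the quasi-likelihood turns the GARCH equation into an exponential smoother and selects its asymptotically optimal weight. This smoother tracks the changes of leader. The method is then consistent, but at a rate slower than $n^{-1/4}$.

The second result is related to work on spurious volatility persistence (Mikosch and Stărică, 2004; Hillebrand, 2005). The closest papers are Jensen and Lange (2010) and Han and Park (2014). They show that fitted GARCH parameters approach the integrated boundary under, respectively, continuous-time stochastic volatility and an omitted persistent covariate. To our knowledge, they provide neither a nondegenerate limit law for the vanishing ARCH coefficient nor inference on the VaR. The trade-off between noise and delay in ARCH filters goes back to Nelson and Foster (1994), where the parameters are chosen rather than estimated. Here they are global QML estimates, and the variance is driven by the very shocks used to estimate it. Our use of strong approximation and local time follows ideas of Park and Phillips (1999) and Jacod (1998).

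Section 2 describes the portfolio and the estimator. Section 3 states the results, Section 4 illustrates them with two assets, and Section 5 concludes. The Appendix contains all proofs.

## 2 Estimating the conditional VaR of a crystallized portfolio

### 2.1 The portfolio

Consider a fixed number $m\ge2$ of assets, with log-returns $y_t$ observed for $t=1,\dots,n$. Let $\mathcal F_t$ be the $\sigma$-field generated by all asset returns up to time $t$. We assume throughout:

**A0:** $y_t=s_n\eta_t$, where $s_n=n^{-b}$ and $0\le b<1/2$. The sequence $(\eta_t)$ is a stationary ergodic martingale difference, with a conditional density and a positive definite covariance matrix $\Sigma$.

The usual framework is $b=0$. Taking $b>0$ reflects the fact that daily returns are small, so that weights move slowly.

Let $S_t=\eta_1+\dots+\eta_t$. A crystallized portfolio with fixed initial weights $a_{i0}>0$ has composition
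$$a_t=a(s_nS_t),\qquad a(x)=\frac{(a_{10}e^{x_1},\dots,a_{m0}e^{x_m})'}{\sum_j a_{j0}e^{x_j}}.$$
As in FZ, its return is $a_{t-1}'y_t$. We measure it in units of $s_n$ and write $r_t=a_{t-1}'\eta_t$. For a risk level $p\in(0,1)$, the target $\mathrm{VaR}_n$ is minus the $p$-quantile of $r_{n+1}$ given $\mathcal F_n$.

### 2.2 The naive approach

Fix $c\in(0,1]$, and let $\mathcal W_n$ consist of the last $\lfloor cn\rfloor$ dates. For $\theta=(\omega,\alpha,\beta)$, define
$$\sigma_{t+1}^2(\theta)=\omega+\alpha r_t^2+\beta\sigma_t^2(\theta),\tag{2.1}$$
starting from a constant $\sigma_*^2>0$ at the first date of $\mathcal W_n$. Given a closed subset $\Theta$ of $\Theta_\infty=[0,\infty)^2\times[0,1]$, let $\hat\theta=(\hat\omega,\hat\alpha,\hat\beta)$ be any measurable minimizer over $\Theta$ of
$$\sum_{t\in\mathcal W_n}\Big\{\log\sigma_t^2(\theta)+\frac{r_t^2}{\sigma_t^2(\theta)}\Big\}.\tag{2.2}$$
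The criterion is $+\infty$ if some $\sigma_t^2(\theta)$ vanishes. Put $\hat\sigma_t=\sigma_t(\hat\theta)$, and let $\hat\xi$ be the empirical $p$-quantile of the residuals $\hat u_t=r_t/\hat\sigma_t$. The naive estimators of the VaR and of the *VaR parameter* (Francq and Zakoïan, 2015) are
$$\widehat{\mathrm{VaR}}_n=-\hat\sigma_{n+1}\hat\xi,\qquad \hat\vartheta=(\hat\xi^2\hat\omega,\ \hat\xi^2\hat\alpha,\ \hat\beta).$$
The VHS estimators are obtained by replacing $r_t$ with $a_n'\eta_t$.

### 2.3 The leading asset

For $x\in\mathbb R^m$, let $\iota(x)$ be the first index of a largest coordinate, and let $g(x)$ be the gap between the two largest coordinates. Write $\mathbf e_i$ for the canonical basis vectors and $C$ for a generic positive constant. Then
$$|a(x)-\mathbf e_{\iota(x)}|\le Ce^{-g(x)}.\tag{2.3}$$
At date $n$ the portfolio is thus essentially invested in the leader $I_n=\iota(S_n)$.

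Let $W$ be a Brownian motion with covariance $\Sigma$. Let $\tau_i(c)$ be the fraction of $[1-c,1]$ during which $\iota(W_t)=i$, and put $\tau_i=\tau_i(1)$. The probability that a single asset leads on $[1-c,1]$ is
$$\Pi(c)=P\{\tau_{\iota(W_1)}(c)=1\}.$$
For $i<j$, let $l_{ij}(t,x)$ be the occupation density at $x$ of $W_i-W_j$ on $[0,t]$, with time measured by Lebesgue measure. Let $O_{ij}$ be the set of times at which $W_i$ and $W_j$ exceed all other coordinates. The amount of switching between the leaders $i$ and $j$ is measured by
$$L_{ij}=\int_0^1\mathbf 1_{O_{ij}}(t)\,l_{ij}(dt,0).$$

**Lemma 2.1.** *All $\tau_i$ and $L_{ij}$ are almost surely positive, so that $\Pi(1)=0$. If $m=2$, then $\Pi(c)=(2/\pi)\arcsin\sqrt{1-c}$.*

## 3 Asymptotic properties of the naive approach

### 3.1 GARCH assets

For $\beta<1$, let $\sigma_{it}^2(\theta)=\sum_{j\ge0}\beta^j(\omega+\alpha\eta_{i,t-1-j}^2)$.

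**A1:** For each $i$, $\eta_{it}=\sigma_{it}(\theta_i)u_{it}$, where $\theta_i=(\omega_i,\alpha_i,\beta_i)\in(0,\infty)^2\times[0,1)$. The variable $u_{it}$ is independent of $\mathcal F_{t-1}$. It has unit variance and a strictly increasing cdf $F_i$, with $p$-quantile $\xi_i<0$.

The conditional VaR of asset $i$ is then $\sigma_{it}(\vartheta_i)$, where $\vartheta_i=(\xi_i^2\omega_i,\xi_i^2\alpha_i,\beta_i)$. The parameter needed at date $n$ is $\vartheta_{I_n}$. The next assumption says that the VaR model of one asset has the wrong coverage when applied to another.

**A2:** $p_{ij}:=P\{\eta_{jt}\le-\sigma_{jt}(\vartheta_i)\}\ne p$ for $i\ne j$.

By monotonicity in $\omega$, A2 holds for instance when the assets share $(\alpha_i,\beta_i,F_i)$ and have distinct intercepts.

**Theorem 3.1.** *Let A0–A2 hold, and let $\Theta$ contain $\theta_1,\dots,\theta_m$. Then*
$$\lim_{\varepsilon\downarrow0}\limsup_{n\to\infty}P(|\hat\vartheta-\vartheta_{I_n}|\le\varepsilon)\le\Pi(c).$$
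*If $\Theta$ is a compact subset of $(0,\infty)^2\times[0,1)$, the bound is attained: for every $\varepsilon>0$,*
$$\liminf_{n\to\infty}P(|\hat\vartheta-\vartheta_{I_n}|\le\varepsilon)\ge\Pi(c).$$
*For such $\Theta$, the corresponding probability for the VHS estimator tends to one.*

**Remark 3.1.** Any shrinking confidence region containing $\hat\vartheta$ therefore has asymptotic coverage at most $\Pi(c)$. This is zero when the whole history is used.

### 3.2 Iid returns

We now take $c=1$ and $\Theta=\Theta_\infty$.

**B1:** The $\eta_t$ are iid with a bounded density, and $E|\eta_t|^{8+\nu}<\infty$ for some $\nu>0$. The variances $v_i=\Sigma_{ii}$ are not all equal, and $b\neq1/6$.

Let $D(h,s)=h/s-1-\log(h/s)$, and set
$$\chi_i=E\eta_{it}^4/v_i^2-1,\qquad \bar\chi=\sum_i\tau_i\chi_i,\qquad \varsigma_{ij}^2=\mathrm{Var}(\eta_{it}-\eta_{jt}).$$
There are two regimes.

* If $b<1/6$, let $\lambda_n=n^{-1/3}$, $q=1/2$ and
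$$\psi_{ij}=\varsigma_{ij}\int_0^\infty E\big\{D(v_i,v_i+(v_j-v_i)Y_x)+D(v_j,v_j+(v_i-v_j)Y_x)\big\}\,dx.$$
Here $Y_x=\int_0^\infty e^{-u}\mathbf 1\{B^0_u>x\}\,du$ and $B^0$ is a standard Brownian motion.

* If $b>1/6$, let $\lambda_n=n^{-1/4-b/2}$, $q=1$ and
$$\psi_{ij}=\frac{\varsigma_{ij}^2}{4}\int_0^1x(1-x)\Big[\frac{d}{dx}\log\mathrm{Var}\{x\eta_{it}+(1-x)\eta_{jt}\}\Big]^2dx.$$

In both cases $\Lambda=\sum_{i<j}\psi_{ij}L_{ij}$ is almost surely finite and positive. Our main result is the following.

**Theorem 3.2.** *Under A0 and B1,*
$$\lambda_n^{-1}\big(\hat\omega,\ \hat\alpha,\ 1-\hat\beta\big)\ \xrightarrow{\ \mathcal L\ }\ (0,\ \ell^*,\ \ell^*),\qquad \ell^*=\Big(\frac{4q\Lambda}{\bar\chi}\Big)^{1/(1+q)}.$$

**Remark 3.2.** The limit $\ell^*$ minimizes
$$M(\ell)=\bar\chi\ell/4+\Lambda\ell^{-q}.\tag{3.1}$$
The two terms are the costs of noise and of delay for an exponential smoother with weight $\ell\lambda_n$. For $b<1/6$, a change of leader is abrupt relative to the memory of the smoother. For $b>1/6$ it is gradual, and the variances of the intermediate portfolios enter $\psi_{ij}$.

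To estimate the quantile we add an assumption, which holds for Gaussian returns when $p<1/2$.

**B2:** The cdf $F$ of $x'\eta_t/(x'\Sigma x)^{1/2}$ does not depend on $x\ne0$. It is twice continuously differentiable near its $p$-quantile $\xi<0$, and $F'(\xi)>0$.

**Theorem 3.3.** *Let A0, B1 and B2 hold, and let $\hat\chi=n^{-1}\sum_t\hat u_t^4-1$. Then*
$$\sqrt{\frac{8}{\hat\alpha\hat\chi}}\ \Big(\frac{\widehat{\mathrm{VaR}}_n}{\mathrm{VaR}_n}-1\Big)\ \xrightarrow{\ \mathcal L\ }\ \mathcal N(0,1).$$

An asymptotic 95% confidence interval for $\mathrm{VaR}_n$ thus has bounds
$$\widehat{\mathrm{VaR}}_n\big(1\pm1.96\sqrt{\hat\alpha\hat\chi/8}\big).\tag{3.2}$$
Computing it requires neither $b$, nor the weights, nor the individual returns.

**Remark 3.3.** FZ suggest using the VHS asymptotics for the naive estimator when the two give similar values. Similarity alone does not justify this. In the iid setting, FZ implement VHS as the empirical quantile of the virtual returns. Its error is $O_P(n^{-1/2})$, since half-spaces form a Donsker class. The ratio of the two estimators tends to one. Yet by Theorem 3.3, an interval of length $O_P(n^{-1/2})$ around the naive estimator has limiting coverage zero.

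## 4 Illustrations

Let $m=2$. The figures below evaluate the limiting formulas and are not simulation results.

For GARCH assets, windows covering one quarter, one half and three quarters of the history give $\Pi(c)=2/3$, $1/2$ and $1/3$. These values depend neither on the GARCH parameters nor on the correlation.

For iid Gaussian returns, $\bar\chi=2$ and $L_{12}$ is distributed as $|Z|/\varsigma_{12}$, with $Z\sim\mathcal N(0,1)$. When $b=0$,
$$n^{1/3}\hat\alpha\xrightarrow{\ \mathcal L\ }(\psi_{12}|Z|/\varsigma_{12})^{2/3},$$
and this law depends only on the variance ratio $v_2/v_1$.

For daily data the second regime is the relevant one. Take the last two assets of the first experiment of FZ, with standard deviations $0.02$ and $0.04$ and correlation $-0.81$. Then $s_n\varsigma_{12}\approx0.057$, which is close to $n^{-1/3}$ for $n=5000$. The integral defining $\psi_{12}$ is about $4.8$, and Theorem 3.2 gives $\hat\alpha\approx0.044\,|Z|^{1/2}$. Merely holding two iid assets thus produces GARCH coefficients of the size seen in practice. At the median, $\hat\alpha\approx0.036$, the interval (3.2) extends about 19% on each side of the estimate.

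## 5 Conclusion

The naive method has an asymptotic theory for crystallized portfolios. It corrects for changes of leader when the assets are iid and differ only in scale, at the price of slow convergence. It cannot do so when they have different GARCH dynamics, where VHS or a short window is needed. We have not treated the boundary $b=1/6$, unequal mean log-returns, or a growing number of assets.

## Appendix: Proofs

We use the following published results.

* **(T1)** Under A0, $n^{-1/2}S_{\lfloor n\cdot\rfloor}$ converges weakly to $W$ (Billingsley, 1999, Theorem 18.3, with the Cramér–Wold device).
* **(T2)** Centred iid vectors with eight moments can be coupled with a Brownian motion $B$ of the same covariance so that $\sup_{t\le n}|S_{\lfloor t\rfloor}-B_t|=O(n^{1/8})$ a.s. (Einmahl, 1989).
* **(T3)** A square-integrable martingale $X$ with $X_0=0$ satisfies $P(|X_n|\ge x,\ [X]_n+\langle X\rangle_n\le y)\le2e^{-x^2/(2y)}$ (Bercu and Touati, 2008, Theorem 2.1).

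For standard facts on Brownian motion, see Revuz and Yor (1999). In particular, $l_{ij}$ is jointly continuous, and the support of $l_{ij}(dt,0)$ is the zero set of $W_i-W_j$. Since planar Brownian motion does not hit points, three coordinates of $W$ are never equal at a positive time.

### A.1 Proof of Lemma 2.1

By scaling, the probability that the analogue of $L_{ij}$ on $[0,t]$ is positive does not depend on $t$. Letting $t\downarrow0$, Blumenthal's law shows that it is 0 or 1. With positive probability, $[1/2,1]\subset O_{ij}$ and $W_i-W_j$ changes sign on that interval. Hence it is 1. The same argument applies to $\tau_i$. The formula for $m=2$ is Lévy's arcsine law for the last zero. ∎

### A.2 Proof of Theorem 3.1

**Step 1: a law of large numbers with random weights.** Let $\tau_{in}$ be the fraction of $t\in\mathcal W_n$ with $\iota(S_{t-1})=i$. By (T1), $((\tau_{in})_i,I_n)$ converges in law to $((\tau_i(c))_i,\iota(W_1))$. Define the continuous functions
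$$q_i(\theta)=E\{\log\sigma_{it}^2(\theta)+\eta_{it}^2/\sigma_{it}^2(\theta)\},\qquad P_i(x,\theta)=P\{\eta_{it}\le x\sigma_{it}(\theta)\}.$$
We claim that, uniformly over compact sets of $(x,\theta)$ with $\omega>0$ and $\beta<1$, the criterion (2.2) divided by $|\mathcal W_n|$ equals $\sum_i\tau_{in}q_i(\theta)+o_P(1)$, and
$$|\mathcal W_n|^{-1}\sum_{t\in\mathcal W_n}\mathbf 1\{r_t\le x\sigma_t(\theta)\}=\sum_i\tau_{in}P_i(x,\theta)+o_P(1).\tag{A.1}$$
Moreover, (A.1) holds with $<$ in place of $\le$, and uniformly over initial values in $[0,n]$.

Split $\mathcal W_n$ into $J$ equal blocks. Call a block pure if one asset $i$ leads throughout it, with $g(S_{t-1})\ge n^{1/4+b/2}$. The set $\{t:g(W_t)=0\}$ is closed and Lebesgue-null. By (T1), the fraction of impure blocks therefore tends to zero in probability as $n\to\infty$ and then $J\to\infty$.

On a pure block, discard the first $\log^2n$ dates. By (2.3) and the geometric forgetting in (2.1), $r_t-\eta_{it}$ and $\sigma_t^2(\theta)-\sigma_{it}^2(\theta)$ are uniformly $o_P(1)$ on the remaining dates. Each indicator in (A.1) is then bracketed by those of asset $i$ at $x\pm\varepsilon$. The uniform ergodic theorem applies to the summands for asset $i$, which are a.s. continuous at each $(x,\theta)$ and have an integrable envelope.

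Finally, all summands are bounded by $C(1+\sum_{j\ge0}\bar\beta^j|\eta_{t-j}|^2)$ for some $\bar\beta<1$. This sequence is uniformly integrable, so impure blocks and discarded dates are negligible. The claim follows.

**Step 2: the upper bound.** Since $F_i(0)>p$ for all $i$, (A.1) gives $P(\hat\xi<0)\to1$. Work on the event $|\hat\vartheta-\vartheta_{I_n}|\le\varepsilon$, with $\varepsilon$ small. Then $\hat\omega\ge1/(C\hat\xi^2)$, and at least a fraction $p$ of the residuals satisfy $\hat u_t^2\ge\hat\xi^2$. The normalized criterion at $\hat\theta$ is thus at least $p\hat\xi^2-\log^+\hat\xi^2-C$. It is at most its value at $\theta_1$, so $\hat\xi=O_P(1)$.

Now $\hat\xi^2\hat\sigma_t^2$ obeys (2.1) with parameter $\hat\vartheta$ and initial value $\hat\xi^2\sigma_*^2$. The definition of $\hat\xi$ and (A.1) give $\sum_j\tau_{jn}P_j(-1,\hat\vartheta)=p+o_P(1)$. Put $p_{ii}=p$. By continuity and weak convergence, the double limit in the theorem is at most
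$$P\Big\{\sum_j\tau_j(c)\,(p_{\iota(W_1)j}-p)=0\Big\}.\tag{A.2}$$

To evaluate (A.2), fix $i$ and let $d=(p_{ij}-p)_{j\le m}$. Write $W_t=W_t^\perp+Ztd$, where $Z$ is a nondegenerate Gaussian variable independent of $W^\perp$. For $t>0$, the map $z\mapsto d_{\iota(W_t^\perp+ztd)}$ is nondecreasing. So is its integral $G(z)$ over $t\in[1-c,1]$.

Suppose that, at some $z$, ties occupy a null set of times and the integrand is not a.e. constant. Split the indices into those with high and low $d_j$, so that each group leads on a set of positive measure. The difference between the two group maxima is continuous in $t$ and changes sign. Any increase of $z$ therefore transfers a set of positive measure to the high group, and $G(z')>G(z)$ for all $z'>z$. Hence, given $W^\perp$, at most one such $z$ has $G(z)=0$, and $Z$ avoids it a.s.

By A2, the integrand at $z=Z$ is not a.e. constant when $\iota(W_1)=i$ and $\tau_i(c)<1$. Thus (A.2) equals $\Pi(c)$.

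**Step 3: the lower bound.** Let $\Theta$ be compact as stated. The function $q_i$ has the unique minimizer $\theta_i$ (Francq and Zakoïan, 2010, proof of Theorem 7.1), and $P_i(\cdot,\theta_i)=F_i$ is strictly increasing. Hence there is a $\delta>0$ such that $|\hat\vartheta-\vartheta_i|\le\varepsilon$ whenever $\tau_{in}>1-\delta$ and the remainders of Step 1 are below $\delta$. The portmanteau theorem gives the lower bound.

For virtual returns, (2.3) and (T1) show that Step 1 holds with weights $\mathbf 1\{i=I_n\}$. This proves the last assertion. ∎

### A.3 The path of the conditional variance

From now on B1 holds. We use the coupling (T2) and compute $\tau_i$, $L_{ij}$, $\Lambda$ and $\ell^*$ from $W^n_t=n^{-1/2}B_{nt}$. Their joint law does not depend on $n$. Put $R_n=n\lambda_n$. In both regimes,
$$\lambda_n\le n^{-1/3},\qquad R_n=\sqrt n\,\min(\lambda_n^{-1/2},s_n/\lambda_n),\qquad \sqrt{n\log n}+\lambda_n^{-1}=o(R_n).$$

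Let $V(x)=a(x)'\Sigma a(x)$. The conditional variance of $r_t$ is $h_t=V(s_nS_{t-1})$, which is bounded away from $0$ and $\infty$. Set $h_t=\sigma_*^2$ for $t\le0$. Sums and the $\ell^r$ norms $\|\cdot\|_r$ run over $1\le t\le n$ unless otherwise stated. We always write $\lambda=1-\beta$, and
$$\bar h_t=\bar h_t(\lambda)=\lambda\sum_{j\ge0}\beta^jh_{t-1-j}.$$
On compact subsets of $(0,\infty)^2$, $D(h,s)/(h-s)^2$ is smooth and positive, so $\sqrt D$ is Lipschitz.

**Lemma A.1.** *Let $\epsilon_n\downarrow0$, and let $f_n$ be measurable with $0\le f_n(z)\le C/\{1+g(z)^2\}$. Suppose that for each $i<j$ there is a continuous function $f_{ij}$ such that $f_n(z_n)\to f_{ij}(x)$ whenever $z_{ni}-z_{nj}\to x$ and $z_{nl}-z_{ni}\to-\infty$ for all $l\ne i,j$. Then*
$$\epsilon_n^{-1}\int_0^1f_n(W_t/\epsilon_n)\,dt\to\sum_{i<j}L_{ij}\int_{\mathbb R}f_{ij}\quad a.s.$$

**Proof.** By the occupation formula, the times with $t\le t_0$ or $g(W_t)>A\epsilon_n$ contribute in the limit at most $C\sum_{i<j}\{l_{ij}(t_0,0)+A^{-1}\sup_xl_{ij}(1,x)\}$.

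On $[t_0,1]$, the gap between the first and third coordinates (if $m>2$) is bounded below. Let $X=W_i-W_j$. Then $f_n(W_t/\epsilon_n)-f_{ij}(X_t/\epsilon_n)\to0$ uniformly over $t\in O_{ij}\cap[t_0,1]$ with $|X_t|\le A\epsilon_n$. This set has measure $O(\epsilon_n)$.

The measures $\epsilon_n^{-1}(f_{ij}\mathbf 1_{[-A,A]})(X_t/\epsilon_n)\,dt$ converge weakly to $(\int_{-A}^Af_{ij})\,l_{ij}(dt,0)$. As there are no triple ties, the limit does not charge the boundary of $O_{ij}\cap[t_0,1]$. Let $t_0\downarrow0$ and $A\uparrow\infty$. ∎

**Lemma A.2.**

*(i) For continuous $\varphi$, $n^{-1}\sum\varphi(a_{t-1})=\sum_i\tau_i\varphi(\mathbf e_i)+o_P(1)$. Also, $\max_{n-n^{3/4}\le t\le n}|a_t-\mathbf e_{I_n}|=o_P(n^{-1})$.*

*(ii) For deterministic probability weights $(\pi_{nj})_{j\ge0}$ with mean $O(1/\lambda_n)$,*
$$\sum_j\pi_{nj}\sum_t|h_t-h_{t-j}|=O_P\big(\sqrt{n/\lambda_n}\big).$$

*(iii) Fix $\ell,K>0$, and let $\beta=e^{-\ell\lambda_n}$ and $k=\lceil K/\lambda_n\rceil$. Then*
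$$R_n^{-1}\sum D(h_t,\bar h_t)=\Lambda\ell^{-q}+o_P(1),\qquad R_n^{-1}\sum D(h_t,h_{t-k})=\Lambda'K^q+o_P(1),$$
*where $\Lambda'>0$ is a fixed linear combination of the $L_{ij}$.*

**Proof.** The density of $B_{it}-B_{jt}$ is at most $Ct^{-1/2}$, so
$$E\int_0^ne^{-g(B_t)/x}dt\le Cx\sqrt n\qquad(x>0).\tag{A.3}$$
Take $\max(b,3/8)<b'<1/2$. By (A.3), $g(B_t)\ge n^{b'}$ outside a set of times of measure $o_P(n)$. With probability tending to one, the same bound holds throughout $[n-n^{3/4},n]$, where $B$ oscillates by $O_P(n^{3/8})$. Part (i) follows from (T2) and (2.3).

Next, $|V(x)-v_{\iota(x)}|+|\nabla V(x)|\le Ce^{-g(x)}$, and $|g(x+z)-g(x)|\le2|z|$. Treating $\rho\le1$ and $\rho>1$ separately gives
$$\sup_{|z|\le\rho}|V(x+z)-V(x)|\le C(1\wedge\rho)\,e^{-g(x)/(1\vee\rho)}.\tag{A.4}$$
With (A.3), this yields for $r=1,2$
$$E\int_0^n\sup_{|z|\le\rho}|V(s_n(B_t+z))-V(s_nB_t)|^r\,dt\le C\sqrt n\,\rho\,(1\wedge s_n\rho)^{r-1}.\tag{A.5}$$

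Let $H(t)=V(s_nB_t)$ for $t\ge0$, and $H(t)=\sigma_*^2$ for $t<0$. By (T2) and (A.5),
$$\int_0^n|h_{\lfloor t\rfloor+1}-H(t)|\,dt=O_P(n^{5/8}),\qquad\int_0^n|h_{\lfloor t\rfloor+1}-H(t)|^2dt=o_P(R_n).\tag{A.6}$$
By (A.5) and the independence of Brownian increments,
$$E\int_0^n|H(t)-H(t-u)|\,dt\le C\sqrt{nu},\qquad E\int_0^n|H(t)-H(t-u/\lambda_n)|^2dt\le C(\sqrt u+u)R_n.\tag{A.7}$$
Part (ii) follows from the first bounds in (A.6) and (A.7), and Jensen's inequality.

For (iii), let $\kappa$ be a probability on $[0,\infty)$ with finite mean, and put
$$T_n(\kappa)=R_n^{-1}\int_0^nD\Big(H(t),\int H(t-u/\lambda_n)\,\kappa(du)\Big)dt.$$
The two normalized sums in (iii) correspond to the exponential law with rate $\ell$ and to the point mass at $K$. Indeed, the exponential average of $h_{\lfloor\cdot\rfloor+1}$ at time $t$ is $\bar h_{\lfloor t\rfloor+1}+O(\lambda_n)$. By (A.6), (A.7) and the Lipschitz property of $\sqrt D$, the square root of each sum differs from $T_n(\kappa)^{1/2}$ by $o_P(1)$.

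We show that
$$T_n(\kappa)=\sum_{i<j}\psi_{ij}(\kappa)L_{ij}+o_P(1),\tag{A.8}$$
where, with $X=W_i-W_j$,
$$\psi_{ij}(\kappa)=\begin{cases}\displaystyle\int_{\mathbb R}E\,D\Big(v_{ij}(x),\int v_{ij}(x+X_u)\kappa(du)\Big)dx,&b<1/6,\\[2mm] \displaystyle\frac12\,E\Big(\int X_u\,\kappa(du)\Big)^2\int_{\mathbb R}\Big(\frac{V_{ij}'(x)}{V_{ij}(x)}\Big)^2dx,&b>1/6.\end{cases}$$
Here $v_{ij}(x)$ equals $v_i$ for $x>0$ and $v_j$ otherwise. The function $V_{ij}(x)$ is the variance of the portfolio of assets $i,j$ with weights proportional to $(a_{i0}e^x,a_{j0})$.

Dilating $\kappa$ by a factor $K$ multiplies $\psi_{ij}(\kappa)$ by $K^q$. For the standard exponential law, a change of variable gives $\psi_{ij}(\kappa)=\psi_{ij}$. For the point mass at 1, $\psi_{ij}(\kappa)>0$ when $v_i\ne v_j$. So (A.8) implies (iii).

Moving the mass of $\kappa$ on $[A,\infty)$ to $0$ changes $T_n(\kappa)^{1/2}$ by a variable whose second moment is at most $C\int_{[A,\infty)}(1+u)\kappa(du)$, by (A.7). The constants $\psi_{ij}(\kappa)$ converge under this truncation, by dominated convergence. We may thus assume that $\kappa$ is carried by $[0,A)$.

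Let $\Psi_t$ be the integrand of $T_n(\kappa)$ at time $t+A/\lambda_n$, so that $R_nT_n(\kappa)=\int_0^n\Psi_t\,dt+O(1/\lambda_n)$. The bounded variables $\Psi_t-E(\Psi_t\mid B_u,u\le t)$ are uncorrelated at lags exceeding $A/\lambda_n$. Their integral has variance at most $C\lambda_n^{-1}\int_0^nE\Psi_t\,dt=O(R_n/\lambda_n)=o(R_n^2)$. We may therefore replace $\Psi_t$ by its conditional expectation.

Put $\mu_n=s_n\lambda_n^{-1/2}$ and $\epsilon_n=(1\vee\mu_n)/(s_n\sqrt n)\to0$. Brownian scaling gives $T_n(\kappa)=\epsilon_n^{-1}\int_0^1f_n(W_t^n/\epsilon_n)\,dt+o_P(1)$, where
$$f_n(z)=(1\wedge\mu_n)^{-2}E\,D\Big(V\big((1\vee\mu_n)z+\mu_nW_A\big),\int V\big((1\vee\mu_n)z+\mu_nW_{A-u}\big)\kappa(du)\Big).$$
With $W^*=1+\sup_{u\le A}|W_u|$, (A.4) gives
$$f_n(z)\le CE\{W^{*2}e^{-2g(z)/W^*}\}\le C/\{1+g(z)^2\}.$$

Take $z_n$ as in Lemma A.1. If $b<1/6$, then $\mu_n\to\infty$, and dominated convergence gives
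$$f_n(z_n)\to E\,D\Big(v_{ij}(x+X_A),\int v_{ij}(x+X_{A-u})\kappa(du)\Big).$$
If $b>1/6$, then $\mu_n\to0$. Since $V$ has a bounded Hessian, a Taylor expansion gives
$$f_n(z_n)\to\frac12\Big(\frac{V_{ij}'(x)}{V_{ij}(x)}\Big)^2E\Big\{\int(X_A-X_{A-u})\kappa(du)\Big\}^2.$$
Both limits are continuous in $x$. By translation in $x$ and time reversal of $X$, they integrate to $\psi_{ij}(\kappa)$. Lemma A.1 proves (A.8). ∎

### A.4 The quasi-likelihood

Let $\zeta_t=r_t^2-h_t$. Subtracting a term free of $\theta$ from (2.2), we obtain
$$Q_n(\theta)=\sum D(h_t,\sigma_t^2(\theta))+\sum\zeta_t\{\sigma_t^{-2}(\theta)-h_t^{-1}\}.$$

**Lemma A.3.** *With probability tending to one, $\hat\theta\in\Theta_n:=[0,n^{m+3}]^2\times[0,1]$. Uniformly on $\Theta_n$,*
$$Q_n(\theta)\ge C^{-1}\sum\min\{1,(\sigma_t^2(\theta)-h_t)^2\}-O_P(\sqrt{n\log n}),$$
*and $\sum\zeta_tG(h_t,\sigma_t^2(\theta))=O_P(\sqrt{n\log n})$ for each bounded Lipschitz function $G$.*

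**Proof.** The bounded density gives $P(r_t^2\le z\mid\mathcal F_{t-1})\le C\sqrt z\rho^{m-1}+C\rho^{-2}$ for all $\rho>0$. This probability is therefore at most $Cz^{1/(m+1)}$. Hence $\log r_t^2$ has bounded conditional second moments, and with probability tending to one $n^{-m-2}\le r_t^2\le n$ for all $t\le n$. We work on this event. Outside $\Theta_n$, we have $\sigma_t^2\ge n$ for $t\ge2$, so (2.2) exceeds its $O_P(n)$ value at $(1,0,0)$. This proves the first assertion.

On $\Theta_n$, $\sigma_t^2$ is nondecreasing in each parameter, with derivatives bounded by $Cn^{m+6}$. Take a grid of mesh $n^{-2m-10}$, which has polynomially many points. Each $\theta$ lies between grid points $\theta^-\le\theta\le\theta^+$ satisfying
$$0\le\sigma_t^2(\theta^+)-\sigma_t^2(\theta^-)\le Cn^{-m-4}.\tag{A.9}$$
By (T3) and a union bound, we have the following fact.

**(M)** If polynomially many martingales have increments dominated by common variables with bounded second moments, their maximum modulus at time $n$ is $O_P(\sqrt{n\log n})$.

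Together with (A.9), this proves the last assertion.

The derivative of $s\mapsto\log s+r^2/s$ is at most $1/(4r^2)$. Thus $Q_n(\theta^+)\le Q_n(\theta)+1$, and it suffices to prove the lower bound on the grid. With $x=h_t/\sigma_t^2$ and $U=r_t^2/h_t$, the $t$-th term of $Q_n$ is $U(x-1)-\log x$. Replace it by the smaller quantity $\log A-U$ if $x<1/A$, and by the smaller quantity $(A/2-1)U+\log U$ if $x>A$.

For a large constant $A$, the modified term has conditional mean at least $C^{-1}\min\{1,(\sigma_t^2-h_t)^2\}$. Its modulus is at most $C(1+U+|\log U|)$. Apply (M) to the centred terms. ∎

Let $\hat h_t=\hat h_t(\lambda)=\sigma_t^2(0,\lambda,\beta)$ denote the exponential smoother.

**Lemma A.4.** *Let $\beta=e^{-\ell\lambda_n}$. The following hold uniformly for $\ell$ in compact subsets of $(0,\infty)$. With probability tending to one, $C^{-1}\le\hat h_t\le C$ for all $t\le n+1$. Moreover, $\|\hat h-h\|_2^2=O_P(R_n)$ and*
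$$R_n^{-1}Q_n(0,\lambda,\beta)=M(\ell)+o_P(1).$$

**Proof.** Let $(\mathcal E_\lambda x)_t=\lambda\sum_{j=1}^{t-1}\beta^{t-1-j}x_j$. This operator is a contraction for every $\ell^r$ norm. We have $\hat h=\bar h+N$, where $N=\mathcal E_\lambda\zeta$.

First fix $\ell$. Burkholder's inequality gives $E|N_t|^r\le C\lambda^{r/2}$ for $2\le r\le4+\nu/2$. Apply Doob's inequality to the martingale $\beta^{-t}N_t$ on blocks of length $\lceil1/\lambda\rceil$. For $r=4+\nu/2$, we get
$$E\max_{t\le n+1}|N_t|^r\le Cn\lambda^{1+r/2}\to0.$$
Let $d=h-\bar h$. By Lemma A.2,
$$\|d\|_1=o_P(n\sqrt\lambda),\qquad\|d\|_2^2=O_P(n\lambda),$$
while $\|N\|_4^4=O_P(n\lambda^2)$. Hölder's inequality gives
$$\sum|d_tN_t|\le\|d\|_1^{1/2}\|d\|_2^{1/2}\|N\|_4=o_P(R_n),\qquad \|d\|_2\|N\|_4^2=o_P(R_n).$$
With $w_t=\bar h_t^{-2}$, a second-order expansion therefore yields
$$\sum D(h_t,\hat h_t)=\sum D(h_t,\bar h_t)+\tfrac12\sum w_tN_t^2+o_P(R_n).$$

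Squaring $N_{t+1}=\beta N_t+\lambda\zeta_t$ gives
$$(1-\beta^2)\sum w_tN_t^2=\lambda^2\sum w_t\zeta_t^2+2\beta\lambda\sum w_tN_t\zeta_t+\sum w_t(N_t^2-N_{t+1}^2).$$
The first term on the right is $n\lambda^2\{\bar\chi+o_P(1)\}$, by conditional centring and Lemma A.2(i). The second is a martingale of order $\lambda\sqrt{n\lambda}$. The third is $o_P(n\lambda^2)$, by summation by parts and the bound $|w_{t+1}-w_t|\le C\lambda|d_t|$. Hence $\sum w_tN_t^2=n\lambda\{\bar\chi/2+o_P(1)\}$, and
$$R_n^{-1}\sum D(h_t,\hat h_t)=M(\ell)+o_P(1).$$

For uniformity, the recursions give
$$\bar h(\lambda')-\bar h(\lambda)=(1-\lambda/\lambda')\,\mathcal E_{\lambda'}\{h-\bar h(\lambda)\},$$
$$N(\lambda')-N(\lambda)=(\lambda'/\lambda-1)\{N(\lambda)-\mathcal E_{\lambda'}N(\lambda)\}.$$
These identities show that $\max_t|N_t|=o_P(1)$ uniformly in $\ell$. They also show that $\{R_n^{-1}\sum D(h_t,\hat h_t)\}^{1/2}$ is Lipschitz in $\ell$, with an $O_P(1)$ constant. Finally, the second sum in $Q_n$ is uniformly $o_P(R_n)$ by Lemma A.3. ∎

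### A.5 Proof of Theorem 3.2

**Step 1: the order of the estimates.** Let $\hat\lambda=1-\hat\beta$ and $\delta_t=\hat\sigma_t^2-h_t$. Lemmas A.3 and A.4 give
$$\sum\min(1,\delta_t^2)=O_P(R_n).\tag{A.10}$$
Let $k=\lceil K/\lambda_n\rceil$. For $t\le n-k$, summing the increments of (2.1) over $j=t,\dots,t+k-1$ gives
$$\phi'Z_t=h_{t+k}-h_t+U_t,\tag{A.11}$$
where
$$\phi=\big(k\hat\omega,\ k(\hat\alpha-\hat\lambda),\ \sqrt k\hat\alpha\big)',\qquad Z_t=\Big(1,\ \frac1k\sum_jh_j,\ \frac1{\sqrt k}\sum_j\zeta_j\Big)',$$
and $U_t=\delta_{t+k}-\delta_t+\hat\lambda\sum_j\delta_j$.

We have $E|Z_t|^4\le C$, with $C$ independent of $K$, and
$$\frac1n\sum_{t\le n-k}Z_tZ_t'=\Gamma+o_P(1),\qquad\Gamma=\sum_i\tau_i\begin{pmatrix}1&v_i&0\\v_i&v_i^2&0\\0&0&\chi_iv_i^2\end{pmatrix}.$$
Indeed, Lemma A.2(ii) allows us to replace the second coordinate of $Z_t$ by $h_t$. Replacing each product by its expectation given $\mathcal F_{t-1}$ then costs $O_P(\sqrt{k/n})$, and Lemma A.2(i) applies. By Lemma 2.1 and B1, $\Gamma$ is a.s. positive definite.

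Choose $A$ large, independently of $K$. With probability as close to one as we wish, the following bounds hold together: the sum (A.10) is at most $AR_n$, $n^{-1}\sum|Z_t|^4\le A$, $\Lambda'\ge1/A$, and the eigenvalues of $\Gamma$ are at least $1/A$. We work on this event, up to events of vanishing probability. Constants may depend on $A$ but not on $K$.

Let $\mathcal T$ be the set of $t\le n-k$ with $\max_{t\le j\le t+k}\hat\sigma_j^2\le2(1+\sup V)$. In such a block, $\delta_j^2\le C\min(1,\delta_j^2)$. Hence
$$\sum_{t\in\mathcal T}U_t^2\le CR_n(1+\hat\lambda^2k^2).\tag{A.12}$$
The complement of $\mathcal T$ has at most $(k+1)AR_n\le2KAn$ elements. If $\hat\lambda k\le1/2$, it has at most $AR_n$ elements. Indeed, in that case $\hat\sigma_{t+k}^2\ge\hat\beta^k\hat\sigma_j^2\ge\hat\sigma_j^2/2$ for $t\le j\le t+k$, so $t\notin\mathcal T$ forces $\delta_{t+k}>1$.

By Lemma A.2(ii), only $O_P(\sqrt n/\lambda_n)=o_P(n)$ dates have $|h_{t+k}-h_t|>\sqrt{\lambda_n}$. Remove them from $\mathcal T$ to obtain $\mathcal T'$. Suppose that $K$ is small enough, or that $\hat\lambda k\le1/2$. By the Cauchy–Schwarz inequality, the eigenvalues of $n^{-1}\sum_{\mathcal T'}Z_tZ_t'$ are then at least $1/(2A)$. In either case, (A.11) and (A.12) give
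$$|\phi|^2\le C\lambda_n(1+\hat\lambda^2k^2).\tag{A.13}$$

First take $K$ small. Since $k\hat\lambda^2\le2|\phi|^2$ and $k\lambda_n\le2K$, the last term of (A.13) can be absorbed on the left. Thus $|\phi|^2\le C\lambda_n$, and
$$\hat\lambda=O_P(\lambda_n),\qquad\hat\omega+|\hat\alpha-\hat\lambda|=O_P(\lambda_n^{3/2}).\tag{A.14}$$
Next take $K$ large. If $\hat\lambda k\le1/2$, then (A.11)–(A.13) and $|\mathcal T^c|\le AR_n$ give $\sum_{t\le n-k}(h_{t+k}-h_t)^2\le CR_n$. For $K$ large enough, this contradicts Lemma A.2(iii). Therefore $\hat\ell=-\lambda_n^{-1}\log\hat\beta$ is tight in $(0,\infty)$.

**Step 2: reduction to the smoother.** From now on $\hat h_t=\hat h_t(\hat\lambda)$. Solving (2.1) gives $\hat\sigma_t^2=\hat h_t+\gamma'z_t$, where
$$\gamma=\hat\lambda^{-1}(\hat\omega,\ \hat\alpha-\hat\lambda)',\qquad z_t=(1,\hat h_t)'-\hat\beta^{t-1}(1,\sigma_*^2)'.$$
By Step 1, $\gamma=o_P(1)$. A Taylor expansion yields
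$$0\ge Q_n(\hat\theta)-Q_n(0,\hat\lambda,\hat\beta)=\gamma'\sum z_t\frac{\hat h_t-r_t^2}{\hat h_t^2}+\frac n2\,\gamma'\{J+o_P(1)\}\gamma,\tag{A.15}$$
where $J=\sum_i\tau_iv_i^{-2}(1,v_i)'(1,v_i)$ is positive definite. To obtain $J$, replace the intermediate variances in the Hessian by $h_t$, and $z_t$ by $(1,h_t)'$. This costs at most $C\sum(1+r_t^2)(|\hat h_t-h_t|+|\gamma|+\hat\beta^{t-1})=o_P(n)$. Then centre $r_t^2$ and apply Lemma A.2(i).

Let $\Phi(s)=(-1/s,\log s)'$. Expand $\Phi(\hat h_{t+1})-\Phi(\hat h_t)$ using $\hat h_{t+1}-\hat h_t=\hat\lambda(r_t^2-\hat h_t)$. The sum over $t$ telescopes, and we get
$$\sum(1,\hat h_t)'\,\frac{r_t^2-\hat h_t}{\hat h_t^2}=O_P(1/\lambda_n+n\lambda_n)=O_P(R_n).\tag{A.16}$$
The other part of $z_t$ contributes $O_P(1/\lambda_n)$ to the sum in (A.15). It follows that $\gamma=O_P(\lambda_n)$. Hence
$$\max_{t\le n+1}|\hat\sigma_t^2-\hat h_t|=O_P(\lambda_n),\qquad Q_n(\hat\theta)=Q_n(0,\hat\lambda,\hat\beta)+o_P(R_n).\tag{A.17}$$

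**Step 3: the limit.** By (A.17), Lemma A.4 and the definition of $\hat\theta$, we have $M(\hat\ell)\le M(\ell^*)+o_P(1)$. The function $M$ is strictly convex with minimizer $\ell^*$, and its law does not depend on $n$. Therefore $\hat\ell=\ell^*+o_P(1)$. Together with (A.14), this proves the theorem. ∎

### A.6 Proof of Theorem 3.3

Under B2, all the $\chi_i$ equal a common value $\chi$. By (A.17) and Lemma A.4, the $\hat\sigma_t^2$ are bounded away from $0$ and $\infty$ with probability tending to one, and $\sum\delta_t^2=O_P(R_n)$. The Cauchy–Schwarz inequality then gives $\hat\chi\to\chi$ in probability.

**The quantile.** Write
$$\frac{\hat h_t-h_t}{h_t}=\frac{\hat h_t-r_t^2}{\hat h_t}+\frac{\zeta_t}{\hat h_t}+\frac{(\hat h_t-h_t)^2}{\hat h_th_t}.$$
By (A.16) and Lemmas A.3 and A.4, each term on the right sums to $O_P(R_n)$. With (A.17), this gives $\sum\delta_t/h_t=O_P(R_n)$.

Fix $\varepsilon>0$ and let $x=\xi\pm\varepsilon\sqrt{\lambda_n}$. Apply (M) to the martingale differences $\mathbf 1\{r_t\le x\sigma_t(\theta)\}-F(x\sigma_t(\theta)/\sqrt{h_t})$ at the grid points, and bracket $\hat\theta$ as in (A.9). We obtain
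$$\frac1n\sum\mathbf 1\{\hat u_t\le x\}=\frac1n\sum F\big(x\sqrt{1+\delta_t/h_t}\big)+o_P(\lambda_n)=p\pm\varepsilon F'(\xi)\sqrt{\lambda_n}+O_P(\lambda_n).$$
The second equality uses $|F(y)-p-F'(\xi)(y-\xi)|\le C(y-\xi)^2$, which holds for all $y$. Hence $\hat\xi-\xi=o_P(\sqrt{\lambda_n})$.

**The volatility.** Let $n'=\lfloor n^{3/4}\rfloor$. For $\beta=e^{-\ell\lambda_n}$, set
$$G_i(\ell)=\sqrt{2\lambda/\chi}\sum_{j=0}^{n'-1}\beta^j\big(\eta_{i,n-j}^2/v_i-1\big).$$
Since $n'\lambda_n\ge n^{1/4}/2$, earlier observations have a negligible weight in $\hat h_{n+1}$. By (A.17) and Lemma A.2(i),
$$\hat\sigma_{n+1}^2/h_{n+1}-1=\sqrt{\hat\lambda\chi/2}\;G_{I_n}(\hat\ell)+O_P(\lambda_n).\tag{A.18}$$
The processes $G_i$ are independent of $\mathcal F_{n-n'}$. By Lyapunov's theorem, $G_i(\ell)$ converges in law to $\mathcal N(0,1)$, uniformly for $\ell$ in compact sets. On such sets $E\,G_i'(\ell)^2\le C$, so the $G_i$ are stochastically equicontinuous.

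It remains to handle the random arguments. The pair $(\ell^*,\iota(W_1^n))$ is a fixed measurable function of $W^n$, whose law is fixed. It can therefore be approximated in probability, uniformly in $n$, by bounded Lipschitz functions of $W^n$. By (T2), $W^n$ is uniformly within $o_P(1)$ of the rescaled and linearly interpolated walk $S$ stopped at $n-n'$.

A diagonal argument thus provides $\mathcal F_{n-n'}$-measurable variables $\tilde\ell$ and $\tilde I$ with $\hat\ell-\tilde\ell=o_P(1)$ and $P(\tilde I=I_n)\to1$. Conditioning on $\mathcal F_{n-n'}$ gives
$$G_{I_n}(\hat\ell)=G_{\tilde I}(\tilde\ell)+o_P(1)\xrightarrow{\ \mathcal L\ }\mathcal N(0,1).$$
Finally, $\mathrm{VaR}_n=-\xi\sqrt{h_{n+1}}$ under B2. By (A.18) and the bound on $\hat\xi-\xi$,
$$\widehat{\mathrm{VaR}}_n/\mathrm{VaR}_n-1=\sqrt{\hat\lambda\chi/8}\;G_{I_n}(\hat\ell)+o_P(\sqrt{\lambda_n}).$$
Since $\hat\alpha/\hat\lambda\to1$ and $\hat\chi\to\chi$ in probability, the theorem follows. ∎
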